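\documentclass[english,reprint,pre,amsmath]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ps}{\mathcal{P}^{*}}
\newcommand{\utm}{\mathfrak{C}}
\newcommand{\gam}{\gamma_{\mathfrak{C}}}
\newcommand{\xM}{x\to y}

\begin{document}

\title{A direct proof of the generalized Zurek's bound\\
for protocols with specified Gibbs weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kolchinsky's generalization of Zurek's bound says that the heat and noise of a single computation $x\to y$ add up to at least the Kolmogorov complexity of $x$ given $y$ and a description of the protocol, less a constant fixed by the universal computer. Earlier derivations pass through the coding theorem of algorithmic information theory. We give a short, complete proof that needs no coding theorem, codebook, or Kraft inequality: the input marks a jump of a monotone function, and a three-line loop finds the jump. The proof covers noisy classical and quantum processes with countably many states. Like the original derivation, it assumes that the description supplies the transition probabilities and the Gibbs weights of the bath. We show that for infinite baths the bound can fail if only energies are supplied in place of the weights. For finitely many logical states and a bath of our choosing, we also replace the original nine-step achievability protocol by one permutation.
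\end{abstract}

\maketitle

\section{Introduction}

Discarding information has a thermodynamic price. Landauer's bound states this price for an ensemble of inputs: the mean heat released into a bath at inverse temperature $\beta$ is at least $\beta^{-1}\ln2$ per bit of Shannon entropy lost~\cite{landauer}. It leaves open what must be paid to turn one given string $x$ into one given string $y$.

Zurek argued that, for deterministic computations, the answer is governed by the conditional Kolmogorov complexity~\cite{zurek},
\begin{equation}
K(x\vert y)=\min\{\ell(s):\utm(s,y)=x\},
\end{equation}
where $\utm$ is a universal computer and $\ell(s)$ is the length of the program $s$. Kolchinsky put this proposal on a Hamiltonian footing, extended it to noisy and quantum processes, and made its dependence on the protocol explicit~\cite{kolchinsky}. His derivation, and the later ones in Refs.~\cite{zhu,ebtekar}, combine a fluctuation relation with the coding theorem, which converts probabilities into program lengths. The fluctuation relation is quickly proved. Most of the work lies in the coding theorem, which these derivations quote or sketch.

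Here we prove the bound directly from the definitions, for any protocol description that computes the transition probabilities and the Gibbs weights of the bath. The idea is as follows. The output $y$ and the protocol determine a staircase function on the inputs, rising from $0$ to $1$. If the computation $\xM$ costs $L$ bits of heat and noise, the staircase jumps by at least $2^{-L}$ at $x$. Fewer than $L+3$ binary digits of the midpoint of that jump are then enough to find it, and these digits are a program for $x$.

Section~\ref{sec:prelim} fixes the setting and Sec.~\ref{sec:main} states the results. Examples, a comparison with earlier proofs, and a discussion occupy Secs.~\ref{sec:examples}--\ref{sec:discussion}. The whole proof of the bound is in Appendix~\ref{app:proof}. Appendices~\ref{app:achieve} and \ref{app:gibbs}, which that proof does not use, treat achievability and the need for the Gibbs weights.

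\section{Preliminaries}
\label{sec:prelim}

\subsection{Physical setup}

We adopt the two-point measurement scheme of Ref.~\cite{kolchinsky}. A computational subsystem has a countable orthonormal basis of logical states, labeled by binary strings. A bath has countably many energy eigenstates $\vert b\rangle$, with energies $\epsilon_b$ and Gibbs weights $\pi(b)=e^{-\beta\epsilon_b}/Z$, where $Z<\infty$. The pair is prepared in $\vert x,b\rangle$ with $b$ drawn from $\pi$, evolves under a unitary $U$, and is measured in the product basis. Together these ingredients form the protocol $\PP$. The outcome $(y,c)$ occurs with probability
\begin{equation}
p(y,c\vert x,b)=\vert\langle y,c\vert U\vert x,b\rangle\vert^{2},
\end{equation}
and the output $y$ with probability $p(y\vert x)=\sum_{b,c}p(y,c\vert x,b)\pi(b)$.

Throughout, we consider computations that can occur, $p(y\vert x)>0$. Angle brackets denote the average over bath states conditioned on $x$ and $y$,
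\begin{equation}
\langle f\rangle=\sum_{b,c}\frac{p(y,c\vert x,b)\pi(b)}{p(y\vert x)}\,f(b,c).
\label{eq:avg}
\end{equation}
The generated heat is $Q(\xM)=\langle\epsilon_c-\epsilon_b\rangle$. We write the sum of heat and noise, in bits, as
\begin{equation}
L(\xM)=\frac{\beta}{\ln2}Q(\xM)+\log_2\frac{1}{p(y\vert x)}.
\label{eq:cost}
\end{equation}

\subsection{Computability and description of the protocol}
\label{sec:comp}

The valid programs of $\utm$ form a prefix code, and universality has its usual meaning~\cite{chaitin,livitanyi}. Namely, let $M$ be a machine whose halting inputs $s$ form a prefix code for each value of the side information $z$. Then there is a constant $c_M$ such that
\begin{equation}
M(s,z)=x\quad\Longrightarrow\quad K(x\vert z)\le\ell(s)+c_M.
\label{eq:universal}
\end{equation}
A machine that requests its input one bit at a time has this prefix property automatically, if we take $s$ to be the bits it has read when it halts.

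Our \emph{computability assumption} is that some valid program $\Ps$ approximates, to any requested accuracy, the numbers
\begin{equation}
p(y,c\vert x,b)\quad\text{and}\quad\pi(b)\qquad\text{for all }x,b,y,c.
\label{eq:assumption}
\end{equation}
We identify strings and bath labels with the integers $1,2,\dots$ in a fixed computable way, and assign the value zero to entries with unused labels. The complexity of the protocol is $K(\PP)=\ell(\Ps)$ for the shortest description, although the proof works for any description.

This is the assumption used in the derivation of Ref.~\cite[Appendix A]{kolchinsky}. There, $\Ps$ is introduced as a program for $\beta$, $\epsilon_b$, and $p(y,c\vert x,b)$, and is then stated to yield $\pi$ as well. That is correct for a finite bath whose states the program lists, since a fixed routine can then sum $Z$. (Any such fixed routine can be built into our machine.) For infinite baths it can fail, and Appendix~\ref{app:gibbs} shows that the bound can fail with it. We therefore list $\pi$ explicitly.

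\subsection{Use of the quantum formalism}

The only consequence of unitarity that we need is that $U^{\dagger}\vert y,c\rangle$ is a unit vector:
\begin{equation}
\sum_{x,b}p(y,c\vert x,b)=1\quad\text{for every basis state }\vert y,c\rangle.
\label{eq:unit}
\end{equation}
The argument thus applies equally to classical permutations of the joint states, and to any other doubly stochastic dynamics.

\section{Main results}
\label{sec:main}

\subsection{Algorithmic cost of an individual computation}

We prove the main bound of Ref.~\cite{kolchinsky}. \emph{There is a constant $\gam$, depending only on $\utm$, such that}
\begin{equation}
\frac{\beta}{\ln2}Q(\xM)+\log_2\frac{1}{p(y\vert x)}+\gam\ge K(x\vert y,\Ps)
\label{eq:main}
\end{equation}
\emph{for every protocol, every program $\Ps$ that computes its values (\ref{eq:assumption}), and all $x,y$ with $p(y\vert x)>0$.} Both subsystems may be infinite, and the bath need not be ideal. The proof is in Appendix~\ref{app:proof}.

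\subsection{Generalized Zurek's bound}

Moving $\Ps$ from the side information into the program gives the second bound of Ref.~\cite{kolchinsky}. \emph{Under the same assumptions,}
\begin{equation}
\frac{\beta}{\ln2}Q(\xM)+\log_2\frac{1}{p(y\vert x)}+K(\PP)+\gam\ge K(x\vert y).
\label{eq:zurek}
\end{equation}
This is the tradeoff among heat, noise, and protocol complexity. For a fixed deterministic protocol it reduces to Zurek's proposal.

\subsection{Achievability}

A converse holds when there are finitely many logical states and we may choose the bath. \emph{Let $t(y\vert x)$ be a desired stochastic map, let $r(x\vert y)$ be a strictly positive conditional distribution, and let $\delta>0$. There are a finite bath and a permutation $U$ of the product basis such that, for all $x$ and $y$,}
\begin{equation}
\begin{gathered}
\vert p(y\vert x)-t(y\vert x)\vert<\delta,\\
L(\xM)\le\log_2\frac{1}{r(x\vert y)}+\delta.
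\end{gathered}
\label{eq:achieve}
\end{equation}
Since $\sum_x2^{-K(x\vert y)}\le1$, the choice $r(x\vert y)\propto2^{-K(x\vert y)}$ gives $L(\xM)\le K(x\vert y)+\delta$ for all pairs at once. Appendix~\ref{app:achieve} contains the construction and explains how close one can come to equality in (\ref{eq:main}).

\section{Examples}
\label{sec:examples}

For a given output $y$, the staircase used in our proof is
\begin{equation}
F(a)=\sum_{a'\le a}\,\sum_{b,c}p(y,c\vert a',b)\,\pi(c).
\label{eq:stair}
\end{equation}
Two protocols show what it looks like.

\subsection{Example 1: Exchange with the bath}

Let the bath have the same labels as the logical states, and let $U\vert a,b\rangle=\vert b,a\rangle$. Then $p(y\vert x)=\pi(y)$ and $Q(\xM)=\epsilon_x-\epsilon_y$, so $L(\xM)=-\log_2\pi(x)$. The jump of $F$ at $x$ is $\pi(x)$, exactly $2^{-L}$.

For $n$-bit strings with equal energies, the staircase has $2^n$ equal steps. The midpoint of the jump at $x$ has the binary expansion $0.x1$, so our program essentially spells out $x$. The cost is $n$ bits, all of it noise. If instead $y=0^n$ has weight $1/2$ and the other strings share the rest equally, then erasing any $x\ne y$ costs one bit of noise and $\log_2(2^n-1)$ bits of heat.

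\subsection{Example 2: A reversible computation}

Let $U$ permute the logical states and leave the bath alone. Heat and noise vanish, and $F$ has a single jump, of height one, at the preimage $x$ of $y$. At most two digits locate it. Here the information needed to recover $x$ is stored in the protocol, and (\ref{eq:zurek}) reads $K(\PP)+\gam\ge K(x\vert y)$.

\section{Relation to prior work}
\label{sec:prior}

The bounds (\ref{eq:main}) and (\ref{eq:zurek}) are due to Kolchinsky~\cite{kolchinsky}, following Zurek~\cite{zurek} and the classical deterministic analysis of Kolchinsky and Wolpert~\cite{kw}. His derivation introduces the distribution $\tilde p(x\vert y)$ of a time-reversed process and bounds it from below by Jensen's inequality, in the manner of Jarzynski~\cite{jarzynski}. It then invokes the coding inequality $K(x\vert y,\Ps)\le-\log_2\tilde p(x\vert y)+O(1)$, with a sketch based on a Shannon--Fano or Huffman codebook. Zhu~\cite{zhu} starts from a fluctuation theorem, obtains Turgut's inequality $\sum_xp(y\vert x)e^{-\beta Q(\xM)}\le1$~\cite{turgut}, and quotes the coding theorem. Ebtekar and Hutter~\cite{ebtekar} recover the bound from more general fluctuation inequalities for Markov processes, within a framework that also takes the coding inequality as known.

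Completing the codebook sketch takes some care. There may be infinitely many inputs, and their probabilities are known only approximately. In general one cannot sort them, tell which are zero, or evaluate the lengths $\lceil-\log_2\tilde p\rceil$. The standard proof of the coding theorem~\cite{gacs,vitanyi} gets around this by enumerating many candidate lengths for each string, bounding their Kraft sum with a geometric series, and assigning prefix-free codewords as the candidates appear.

Our proof drops all three of these steps. Because (\ref{eq:unit}) fixes the total weight exactly, one finite sum approximates the entire staircase with known error. The machine never computes a code length or a codeword, and the prefix property holds simply because it reads on demand.

The saving is confined to this algorithmic half of the argument. Our jump height equals Kolchinsky's $\tilde p(x\vert y)$, and our one-line estimate (\ref{eq:jump}) is his Jensen step. The tools in the other half are also classical. Naming a symbol by the midpoint of its jump goes back to Gilbert--Moore and Shannon--Fano--Elias coding~\cite{gilbert,cover}. Inverting a distribution function digit by digit appears in the work of Zvonkin and Levin~\cite{zvonkin} and in the interval algorithm of Han and Hoshi~\cite{han}. Reading a program on demand is Chaitin's model of self-delimitation~\cite{chaitin}. Our contribution is to combine them into a complete proof of (\ref{eq:main}) whose only algorithmic content is one loop. Some such content is unavoidable: by Example~1, (\ref{eq:main}) implies the coding inequality for an arbitrary positive computable distribution $\pi$.

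The statement (\ref{eq:achieve}) is close to the realizability result of Ref.~\cite{turgut} and to the conclusion of the nine-step protocol sketched in Ref.~\cite[Appendix B]{kolchinsky}. That protocol works with a given, nearly ideal bath. Ours requires a particular bath, but uses no memory register or quasistatic driving. Its Gibbs weights, proportional to $1/b$, are borrowed from the embezzling states of van Dam and Hayden~\cite{vandam}.

\section{Discussion}
\label{sec:discussion}

Each hypothesis has one role in the proof. Unitarity makes the staircase end at one. The Gibbs form of the bath turns low heat and low noise into a tall jump. The computability assumption (\ref{eq:assumption}) lets a machine climb the staircase. The cost of a computation then bounds the number of digits needed to point to its input.

Appendix~\ref{app:gibbs} also bears on the link with the Physical Church--Turing thesis discussed in Ref.~\cite{kolchinsky}. An infinite bath may have a very simple energy function and still concentrate its equilibrium weight on a very complex state. A protocol can use that state as a free record of the input, so a fair account of protocol complexity must include the preparation of the bath.

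\appendix
\renewcommand{\appendixname}{APPENDIX}

\section{DERIVATION OF (\ref{eq:main}) AND (\ref{eq:zurek})}
\label{app:proof}

Fix $y$. By (\ref{eq:unit}), the terms $p(y,c\vert a',b)\pi(c)$ sum to $\sum_c\pi(c)=1$, so the staircase $F$ in (\ref{eq:stair}) rises from $F(0)=0$ to $1$. Since $\pi(c)=\pi(b)e^{-\beta(\epsilon_c-\epsilon_b)}$, its jump $h=F(x)-F(x-1)$ is positive and, by convexity of the exponential, satisfies
\begin{equation}
h=p(y\vert x)\big\langle e^{-\beta(\epsilon_c-\epsilon_b)}\big\rangle\ge2^{-L(\xM)}.
\label{eq:jump}
\end{equation}
(As $h\le1$, the negative part of $\epsilon_c-\epsilon_b$ has finite mean. So $Q$ is well defined, and if $Q=+\infty$ there is nothing to prove.)

Given $y$, $\Ps$, and $k\ge0$, compute rational lower bounds on more and more of the terms, with increasing accuracy, until they add up to more than $1-2^{-k}$. The bounds with $a'\le a$ then add up to a rational $F_k(a)$ with $0\le F(a)-F_k(a)<2^{-k}$.

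Now let $M$ be the following machine, which has side information $(y,\Ps)$ and reads the binary digits of a number $\omega\in(0,1)$ on demand. After $k$ digits it knows $\omega_k=2^{-k}\lfloor2^k\omega\rfloor$, where $0\le\omega-\omega_k<2^{-k}$. Starting from $a=1$ and $k=0$, it repeatedly evaluates $d=F_k(a)-\omega_k$ and takes one of three actions:
\begin{enumerate}
\item if $d\ge2^{-k}$, \emph{print} $a$ and halt;
\item if $d\le-2^{-k}$, \emph{advance} $a$ by one;
\item otherwise, \emph{read} a digit and increase $k$ by one.
\end{enumerate}
The number $d$ differs from $F(a)-\omega$ by less than $2^{-k}$. Hence $M$ prints only if $F(a)>\omega$, advances only if $F(a)<\omega$, and reads only if $\vert F(a)-\omega\vert<2^{1-k}$.

Feed it the midpoint of the jump, $\omega=F(x)-h/2$. It cannot print before $x$ or advance past $x$. Every value of $F$ is at distance at least $h/2$ from $\omega$, so it reads only while $2^k<4/h$. It therefore prints $x$, having read a string $s$ of length
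\begin{equation}
\ell(s)<\log_2(1/h)+3\le L(\xM)+3.
\label{eq:length}
\end{equation}
The machine $M$ is the same for all $x$, $y$, and $\PP$. Thus (\ref{eq:universal}) gives (\ref{eq:main}) with the constant $c_M+3$.

For (\ref{eq:zurek}), use the concatenation $\Ps s$ with side information $y$ alone. Since valid programs form a prefix code, a second fixed machine can split off $\Ps$ and run $M$ on the remainder, and its halting inputs again form a prefix code. Apply (\ref{eq:universal}) and (\ref{eq:length}), and let $\gam$ be the larger of the two constants. \hfill$\square$

\section{ACHIEVABILITY}
\label{app:achieve}

\subsection{Protocol construction}

We prove (\ref{eq:achieve}). After an arbitrarily small perturbation, all values of $t$ and $r$ are positive multiples of $1/m$ for some integer $m$. For each $x$, partition the positive integers into sets $B_{xy}$, each a union of $m\,t(y\vert x)$ residue classes modulo $m$. For each $y$, partition them likewise into sets $C_{xy}$ of $m\,r(x\vert y)$ classes. Consider the transitions
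\begin{equation}
(x,b_j)\mapsto(y,c_j),\qquad j=1,2,\dots,
\label{eq:perm}
\end{equation}
where $b_j$ and $c_j$ are the $j$th smallest elements of $B_{xy}$ and $C_{xy}$. Taken over all $x$ and $y$, they form a bijection. The numbers $b_j$ and $c_j$ lie within $m$ of $j/t(y\vert x)$ and $j/r(x\vert y)$ respectively, so
\begin{equation}
c_j/b_j\to t(y\vert x)/r(x\vert y).
\label{eq:ratio}
\end{equation}
There are finitely many pairs $(x,y)$, so some $\lambda\ge1$ satisfies $c\le\lambda b$ for every transition.

Give the bath the states $1,\dots,N$ with $\beta\epsilon_b=\ln b$, so that $\pi(b)\propto1/b$. Keep the transitions (\ref{eq:perm}) with $b\le N/\lambda$, and extend them in any way to a permutation $U$ of the finite product basis. The added transitions have $b>N/\lambda$, so they too obey $c\le\lambda b$. The values (\ref{eq:assumption}) form a finite table of rationals and are therefore computable.

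Let $N\to\infty$. The sum of $1/b$ over one residue class up to $N$ is $m^{-1}\ln N+O(1)$. Hence $\pi(B_{xy})\to t(y\vert x)$, and the range $\ln N\le b\le N/\lambda$ has probability tending to one. It follows that $p(y\vert x)\to t(y\vert x)>0$, so this range also has conditional probability tending to one under (\ref{eq:avg}). Inside the range, $\beta(\epsilon_c-\epsilon_b)=\ln(c/b)$ converges uniformly by (\ref{eq:ratio}). Outside, it is at most $\ln\lambda$. Therefore
\[
\limsup_{N\to\infty}\beta Q(\xM)\le\ln\frac{t(y\vert x)}{r(x\vert y)},
\]
and substituting in (\ref{eq:cost}) gives (\ref{eq:achieve}) for large $N$. \hfill$\square$

\subsection{Tightness of (\ref{eq:main})}

Fix $y$ and $g>0$. The inputs with $K(x\vert y,\Ps)<-\log_2r(x\vert y)-g$ have total $r$-probability at most $2^{-g}$, because $\sum_x2^{-K(x\vert y,\Ps)}\le1$. For every other input, the protocol above satisfies $L(\xM)\le K(x\vert y,\Ps)+g+\delta$.

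Exceptional inputs cannot be avoided. Take any protocol on the $n$-bit strings with a description as in (\ref{eq:assumption}), and any $y$ that can be reached from every input. Let $x$ be the first $n$-bit string with $F_n(x)-F_n(x-1)\le2^{-n}$. Such a string exists because these $2^n$ differences sum to at most one. It can be computed from $y$ and $\Ps$, so $K(x\vert y,\Ps)=O(1)$. Its jump is smaller than $2^{1-n}$, so (\ref{eq:jump}) gives $L(\xM)>n-1$. Thus the achievability claim of Ref.~\cite{kolchinsky} cannot hold in the strong sense of equality in (\ref{eq:main}), up to a universal constant, simultaneously on an arbitrary finite set of pairs.

\section{NECESSITY OF THE GIBBS WEIGHTS}
\label{app:gibbs}

We show that no constant $\gam$ works if $\Ps$ is required to compute only $\beta$, $\epsilon_b$, and $p(y,c\vert x,b)$.

Let the logical states be the $n$-bit strings, let $y=0^n$, and let the bath states be $b=1,2,\dots$. Let $z_b$ be the first $n$-bit string that no program shorter than $n$ bits prints within $b$ steps, given $y$. There are fewer than $2^n$ such programs, so $z_b$ exists. The sequence is nondecreasing, and its final value $x$ has $K(x\vert y)\ge n$.

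Call $b$ \emph{marked} if $b=1$ or $z_b\ne z_{b-1}$. There is a last marked state $b_*$, and $z_{b_*}=x$. Set $\beta=\ln2$, with $\epsilon_b=-b$ for marked $b$ and $\epsilon_b=b$ otherwise. The Boltzmann factor of $b_*$ is $2^{b_*}$, and all the others sum to at most $(2^{b_*}-2)+1$. Hence $Z$ is finite and $\pi(b_*)>1/2$.

Let $U\vert a,b\rangle=\vert a\oplus z_b,b\rangle$, where $\oplus$ is bitwise addition modulo two. Then $Q(\xM)=0$ and $p(y\vert x)>1/2$, so $L(\xM)<1$. A program of length $O(\log n)$ computes $\beta$, the energies, and the transition probabilities. With the shortest such program as $\Ps$, the left side of (\ref{eq:zurek}) is $O(\log n)$ and the right side is at least $n$. So (\ref{eq:zurek}) fails for large $n$. Since concatenating programs gives $K(x\vert y)\le\ell(\Ps)+K(x\vert y,\Ps)+O(1)$, the bound (\ref{eq:main}) fails as well. \hfill$\square$

\end{document}
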